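\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\Aug}{\mathrm{Aug}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\BPoS}{\mathrm{BPoS}}
\newcommand{\CPoS}{\mathrm{CPoS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\sv}{\mathbf{s}}

\begin{document}

\title{Tight Bounds on the Price of Stability of Fair Cost Sharing with Independent Private Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Under complete information, every fair cost-sharing game with $n$ players has an equilibrium that costs at most $H_n\approx\ln n$ times the optimum. We determine what remains of this bound when the players have independent private types. Every such game with at most $M$ distinct actions has a Bayes-Nash equilibrium within a factor $H_n+O(\log M/\log\log M)$ of the expected optimum. For polynomially many actions this is $(1+o(1))H_n$. The dependence on $M$ cannot be removed even by a mediator who collects reports and recommends actions (without transfers). We construct games on general set systems, with exponentially many actions, in which every realization of the types has price of stability at most $1+\epsilon$, while every communication equilibrium costs at least $(1-\epsilon)n$ times the expected optimum. Thus for $M>n$ the worst-case price of stability is $\Theta(\min\{n,\log n+\log M/\log\log M\})$, with or without a mediator. For directed multicast games with $m$ edges and independent sources, where the number of paths may be exponential, we prove the bound $2H_n+O(\log m)$.
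\end{abstract}

\section{Introduction}

In a network design game each user selects a set of resources that meets her needs, and the cost of each resource is divided equally among its users. The worst equilibrium can be $n$ times more expensive than the optimum. The best one is within a factor $H_n=1+\frac12+\dots+\frac1n$ of it, by the theorem of Anshelevich et al.~\cite{ADK} on the \emph{price of stability}. That theorem makes no assumption on the feasible sets of the users, and it is tight for paths to a common root in a directed graph. It does assume that everybody's needs are public.

Syrgkanis~\cite{Syr} asked whether the guarantee survives when the needs are private types, drawn from independent distributions. He showed that the resulting \emph{Bayesian price of stability} is at most $H_n$ times the \emph{information gap}, the loss suffered by cooperative players who see only their own types. He then bounded the gap by a constant for problems with strict cost shares, such as undirected Steiner tree and, with identical priors, Steiner forest and vertex cover. This leaves out general set systems and directed networks, and hence the setting in which the $H_n$ bound was stated and is tight.

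It also leaves a second question. If ignorance is expensive, the users could exchange information before they act. Syrgkanis notes that such a protocol invites misreporting, but the cost of misreporting has not been quantified for these games. There is reason to hope that it is small. All users benefit from sharing, and a mediator who knew the types could recommend an equilibrium of the realized game and obtain the factor $H_n$.

\paragraph{Our Contributions.}
We answer both questions for independent types. The answer depends on the number $M$ of distinct feasible actions in the game.

First, every Bayesian network design game has a pure Bayes-Nash equilibrium whose expected cost is at most
\[
H_n+O\!\left(\frac{\log M}{\log\log M}\right)
\]
times the expected optimum (Theorem~\ref{thm:upper}). The feasible sets and the costs are arbitrary, and the priors need not be identical. The loss due to private information is added to $H_n$ instead of multiplying it. Therefore, if $M$ is polynomial in $n$, the complete information bound extends with its leading constant intact. This covers set cover and non-metric facility location games of polynomial size, as well as polynomial-size directed networks with arbitrary source-sink pairs and paths with a bounded number of edges.

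Second, we treat directed multicast games, where $M$ can be exponential in the number $m$ of edges. We prove the bound $2H_n+O(\log m)$ (Theorem~\ref{thm:multicast}). For networks of polynomial size the worst case is therefore $\Theta(\log n)$, as it is under complete information.

Third, we show that communication is of no use in the worst case. We construct games on general set systems in which informed players have an almost optimal equilibrium, yet every exact equilibrium of every mediated protocol without transfers costs at least $(1-\epsilon)n$ times the optimum (Theorem~\ref{thm:mediator}). No equilibrium costs more than $n$ times the optimum, so in these games the best equilibrium is essentially as bad as any equilibrium can be. The games have $\log M=O(n\log(n/\epsilon))$. Together with the upper bound, this shows that for $M>n$ the worst-case price of stability is
\[
\Theta\!\left(\min\Big\{n,\ \log n+\frac{\log M}{\log\log M}\Big\}\right),
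\]
both with and without a mediator (Theorem~\ref{thm:main}). For directed graphs with source-sink pairs we prove a weaker lower bound of $\Omega(\sqrt n)$ against mediators. It uses graphs of superpolynomial size and also holds for constant-factor approximate equilibria (Appendix~\ref{app:directed}).

Our upper bounds are existence results, and we make no claim about computing the equilibria. We leave open whether directed networks of polynomial size with arbitrary source-sink pairs have polylogarithmic Bayesian price of stability.

\paragraph{Related Work.}
The model and the Bayesian potential method are from~\cite{Syr}, which was motivated by the extension theorems for the price of anarchy~\cite{Rou,Syr12}. Alon et al.~\cite{AEFT} introduced the comparison between local and global information in cost sharing. With correlated priors they obtain a gap linear in $n$ on directed networks of polynomial size, so some assumption on the prior is necessary. Other work studies more general cost functions~\cite{EKLS} or designs the sharing rule under uncertainty~\cite{CS}. For undirected graphs with complete information, Mamageishvili~\cite{Mam} recently improved $H_n$ to $O((\log\log n)^2)$.

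The information gap is the competitive ratio of universal stochastic optimization. Grandoni et al.~\cite{GGL} proved a logarithmic upper bound for set cover and non-metric facility location, and a lower bound of $\Omega(\log M/\log\log M)$ for set cover with $M$ sets. Their lower bound applies to players who do not communicate; the new content of ours is that it holds against a mediator. Gupta, Kehne and Levin~\cite{GKL} obtained the ratio $O(\log(nM))$ for these problems with non-identical priors, in polynomial time. Combined with~\cite{Syr}, this gives a Bayesian price of stability of $O(\log n\cdot\log(nM))$ for these two classes, which is the best earlier bound we know. Our proof gives the optimal gap $O(\log M/\log\log M)$ for all set systems. For adversarial online demands in directed networks, polylogarithmic ratios are impossible~\cite{HLMT}.

Communication equilibria are due to Myerson~\cite{Mye} and Forges~\cite{For}. The closest work on their efficiency is by Fujii~\cite{Fuj}, who found a welfare maximization game in which honesty constraints limit a mediator to $4/5$ of the optimum. The unraveling in our construction is in the spirit of Akerlof~\cite{Ake} and of Crawford and Sobel~\cite{CrS}.

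We use several known ideas. Building a solution for a sample and then augmenting it is standard~\cite{GKPR,GGLS,Syr}. Our analysis of the sample is an Occam argument~\cite{BEHW}, in the mutual information form of~\cite{XR}. The multicast proof uses Littlestone's Winnow algorithm~\cite{Lit} and the double sample of Vapnik and Chervonenkis~\cite{VC}. It also uses the observation from optimal PAC learning that two independently trained hypotheses rarely fail together~\cite{Sim,AHLZ}.

\section{Bayesian Network Design Games and Quality of Best Equilibria}\label{sec:prelim}

\begin{definition}[Bayesian Network Design Game \cite{Syr}]
There is a finite set $E$ of elements with costs $c_e\ge0$, and there are $n$ players. Player $i$ has a private type $t_i$, drawn independently from a commonly known distribution $\pi_i$ with finite support $T_i$. With type $\tau$ she chooses an action $a_i$ from a non-empty family $\F_i(\tau)\subseteq2^E$. She pays $C_i(\av)=\sum_{e\in a_i}c_e/n_e(\av)$, where $n_e(\av)$ is the number of players whose action contains $e$.
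\end{definition}

We write $\pi=\prod_i\pi_i$ and $c(S)=\sum_{e\in S}c_e$. The social cost is $C(\av)=\sum_iC_i(\av)=c(\bigcup_ia_i)$. The game \emph{has at most $M$ actions} if $|\bigcup_{i,\tau}\F_i(\tau)|\le M$, and we always take $M\ge3$. For every type profile $\tv$ we fix a cheapest feasible profile $(o_1(\tv),\dots,o_n(\tv))$ and put
\[
F(\tv)=\textstyle\bigcup_io_i(\tv),\qquad \opt=\Ex_{\tv\sim\pi}[c(F(\tv))].
\]
We assume $\opt>0$. A strategy $s_i$ assigns a feasible action to each type. A strategy profile is a Bayes-Nash equilibrium if no type of any player can lower her expected payment by changing her action. The \emph{Bayesian price of stability} $\BPoS$ is the least expected social cost of such an equilibrium, divided by $\opt$. The \emph{information gap} is the same minimum taken over all strategy profiles.

\paragraph{Mediators.}
A mediator receives private reports $\tv$, draws a profile $\av\in\prod_i\F_i(t_i)$ from a distribution $\mu(\tv)$, and privately recommends $a_i$ to player $i$. We call $\mu$ a \emph{communication equilibrium} if for all $i$, all $\tau,\tau'\in T_i$ and all maps $\psi:\F_i(\tau')\to\F_i(\tau)$,
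\begin{equation}\label{eq:comm}
\Ex_{\tv_{-i}}\Ex_{\av\sim\mu(\tau,\tv_{-i})}[C_i(\av)]\ \le\ \Ex_{\tv_{-i}}\Ex_{\av\sim\mu(\tau',\tv_{-i})}[C_i(\psi(a_i),\av_{-i})].
\end{equation}
By the revelation principle~\cite{Mye,For}, this captures the equilibrium outcomes of every protocol of costless pre-play communication. Let $\CPoS$ be the least expected social cost of a communication equilibrium, divided by $\opt$. Every Bayes-Nash equilibrium is a communication equilibrium. In any equilibrium a player pays at most $\opt$ in expectation, since she can always take her cheapest action. Hence
\begin{equation}\label{eq:trivial}
1\le\CPoS\le\BPoS\le n.
\end{equation}

\paragraph{An Additive Potential Method.}
An \emph{agent} is a pair $x=(i,\tau)$ with $\tau\in T_i$. Its weight is $w(x)=\pi_i(\tau)$, so the total weight is $n$. It is \emph{present} in $\tv$ if $t_i=\tau$. For $F\subseteq E$ define the augmentation costs
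\[
\aug_F(x)=\min_{a\in\F_i(\tau)}c(a\setminus F),\qquad \Aug(F)=\sum_xw(x)\,\aug_F(x).
\]
Let $\Phi(\av)=\sum_ec_eH_{n_e(\av)}$ be Rosenthal's potential~\cite{Ros}, and let $\Psi(\sv)=\Ex_\tv[\Phi(\sv(\tv))]$.

\begin{lemma}\label{lem:potential}
For every $F\subseteq E$, we have $\BPoS\cdot\opt\le\min_\sv\Psi(\sv)\le H_n\,c(F)+\Aug(F)$.
\end{lemma}
\begin{proof}
The first inequality is from~\cite{Syr}. If agent $x$ changes its action, then $\Psi$ changes by $w(x)$ times the change in its expected payment. So a minimizer of $\Psi$ is an equilibrium, and $C\le\Phi$. For the second inequality, let each agent play an action attaining $\aug_F(x)$. Use $H_{n_e}\le H_n$ for $e\in F$ and $H_{n_e}\le n_e$ for $e\notin F$.
\qed\end{proof}

The next lemma lets us disregard augmentation costs above $2\opt$.

\begin{lemma}\label{lem:tail}
$\sum_xw(x)\,(\aug_\emptyset(x)-2\opt)^+\le2\opt$.
\end{lemma}
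\begin{proof}
For $r\ge2\opt$ let $S_r=\{x:\aug_\emptyset(x)>r\}$, and let $p_r$ be the probability that some agent of $S_r$ is present. Then $p_r\le\Pr[c(F(\tv))>r]\le\frac12$. Independence gives $1-p_r\le e^{-w(S_r)}$, so $w(S_r)\le-\ln(1-p_r)\le2\Pr[c(F(\tv))>r]$. Integrate over $r\ge2\opt$.
\qed\end{proof}

\section{Bounding the Price of Stability in All Network Design Games}\label{sec:upper}

\paragraph{High level idea.}
We take for $F$ the optimum of a sampled type profile. If every sampled player is allowed a residual cost of $r$, then a few of the optimal actions already serve all of them. A short list of actions carries little information about the sample, so it must also serve most fresh agents. The lists for different values of $r$ are prefixes of one greedy order, and for this reason nothing is lost in summing over $r$. This gives the bound $H_n+\ln M+4$.

To gain the factor $\log\log M$ we need many samples, and each independent sample could add $H_n\opt$ to the potential. We therefore resample only the fine part of the solution and keep its coarse part fixed. The new elements then have few users on average.

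\paragraph{Information carried by a sample.}
We write $\Ent$ for entropy and $I$ for mutual information, both with natural logarithms. For a set $S$ of agents, $N_S(\tv)$ is the number of agents of $S$ present in $\tv$.

\begin{lemma}\label{lem:info}
Let $\tv\sim\pi$, and let $S$ be a random set of agents, arbitrarily correlated with $\tv$.
\begin{enumerate}
\item[(a)] For every real $\theta$: $\ \theta\,\Ex[N_S(\tv)]\le(e^\theta-1)\,\Ex[w(S)]+I(\tv;S)$.
\item[(b)] If $N_S(\tv)=0$ always, then $\Ex[w(S)]\le I(\tv;S)$.
\item[(c)] A random subset $P$ of a fixed set of size $N$ satisfies $\Ent(P)\le\gamma\,\Ex|P|+Ne^{-\gamma}$ for every $\gamma\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed set $S$, the count $N_S(\tv)$ is a sum of independent Bernoulli variables with total mean $w(S)$. Hence $f(\tv,S)=\theta N_S(\tv)-(e^\theta-1)w(S)$ satisfies $\Ex_{\tv\sim\pi}[e^{f(\tv,S)}]\le1$. Apply the Donsker--Varadhan inequality $\Ex_P[f]\le\mathrm{KL}(P\|Q)+\ln\Ex_Q[e^f]$, with $P$ the joint law of $(\tv,S)$ and $Q$ the product of its marginals. This gives (a), and $\theta\to-\infty$ gives (b). For (c), bound the entropy by the cross-entropy with the distribution proportional to $e^{-\gamma|P|}$, whose normalizing constant is $(1+e^{-\gamma})^N$.
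\qed\end{proof}

\paragraph{One sample.}
Given $\tv$, order the actions $o_1(\tv),\dots,o_n(\tv)$ greedily. At each step take an action whose cost outside the union of the earlier ones is largest, breaking ties by index. These marginal costs satisfy $d_1\ge\dots\ge d_n$ and $\sum_kd_k=c(F(\tv))$. For $r>0$ let $P_r(\tv)$ be the set of actions with marginal cost above $r$, and let $F_r(\tv)$ be their union. The sets $F_r(\tv)\subseteq F(\tv)$ grow as $r$ decreases, and
\begin{equation}\label{eq:greedy}
c\big(o_i(\tv)\setminus F_r(\tv)\big)\le r\ \text{ for all } i,\qquad\int_0^\infty|P_r(\tv)|\,dr=c(F(\tv)).
\end{equation}
Lemma~\ref{lem:info}(c) with $\gamma=\ln M$ gives
\begin{equation}\label{eq:entropy}
\Ent(P_r(\tv))\le\Ex|P_r(\tv)|\cdot\ln M+1.
\end{equation}

\begin{lemma}\label{lem:one}
Let $\tv\sim\pi$. For every $r>0$,
\begin{equation}\label{eq:occam}
\Ex\big[w(\{x:\aug_{F(\tv)}(x)>r\})\big]\le\Ent(P_r(\tv)).
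\end{equation}
Moreover $\Ex[\Aug(F(\tv))]\le(\ln M+4)\opt$, and hence $\BPoS\le H_n+\ln M+4$.
\end{lemma}
\begin{proof}
The set in \eqref{eq:occam} is contained in $S=\{x:\aug_{F_r(\tv)}(x)>r\}$. The set $S$ is a function of $P_r(\tv)$, and $N_S(\tv)=0$ by \eqref{eq:greedy}. So Lemma~\ref{lem:info}(b) gives \eqref{eq:occam}.

The integral of the left side of \eqref{eq:occam} over $r>0$ is $\Ex[\Aug(F(\tv))]$. By \eqref{eq:greedy} and \eqref{eq:entropy}, the range $r\le2\opt$ contributes at most $(\ln M+2)\opt$. By Lemma~\ref{lem:tail}, the rest contributes at most $2\opt$. The last claim follows by averaging Lemma~\ref{lem:potential} over $F=F(\tv)$.
\qed\end{proof}

\paragraph{Conditional resampling.}
We now obtain the optimal dependence on $M$.

\begin{theorem}\label{thm:upper}
Every Bayesian network design game with $n$ players, independent types and at most $M$ actions has $\BPoS\le H_n+O(\log M/\log\log M)$. Its information gap is $O(\log M/\log\log M)$.
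\end{theorem}
\begin{proof}
Put $\Lambda=\ln M+9$, $\kappa=\lceil\sqrt\Lambda\rceil$, $b=\lceil\log_2\Lambda\rceil$ and $B=2^b$. For an integer $\ell$ let $r_\ell=2^{1-\ell}\opt$. Write $P^\ell$ and $F^\ell$ for $P_{r_\ell}$ and $F_{r_\ell}$, and let $h_\ell=\Ent(P^\ell(\tv))$ for $\tv\sim\pi$. We work with the scales $\ell=1,\dots,\ell^*$, where $\ell^*=\lceil\log_2n\rceil+1$.

For every $\tv$ we have $\sum_{\ell\in\mathbb Z}r_\ell|P^\ell(\tv)|=\sum_k\sum_{\ell:r_\ell<d_k}r_\ell\le2c(F(\tv))$. Also $\sum_{\ell\ge1}r_\ell=2\opt$ and $r_{\ell-b}=Br_\ell$. So \eqref{eq:entropy} yields
\begin{equation}\label{eq:sums}
\sum_{\ell\ge1}r_\ell h_\ell\le2\Lambda\,\opt,\qquad\sum_{\ell\ge1}r_\ell h_{\ell-b}\le\Big(\frac{2\ln M}{B}+2\Big)\opt\le4\opt.
\end{equation}

\emph{The samples.} Draw $\tv^0\sim\pi$. Given $\tv^0$, draw profiles $\tv^{\ell,j}$ independently for $\ell\in[\ell^*]$ and $j\in[\kappa]$. The profile $\tv^{\ell,j}$ is drawn from $\pi$ conditioned on $P^{\ell-b}(\tv^{\ell,j})=P^{\ell-b}(\tv^0)$. Each of these profiles has marginal law $\pi$. Say that $\tv^{\ell,j}$ \emph{serves} an agent if the agent has a feasible action $a$ with
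\begin{equation}\label{eq:serve}
c\big(a\setminus F^\ell(\tv^{\ell,j})\big)\le r_\ell\qquad\text{and}\qquad c\big(a\setminus F^{\ell-b}(\tv^0)\big)\le Br_\ell.
\end{equation}
Since $F^{\ell-b}(\tv^0)=F^{\ell-b}(\tv^{\ell,j})$, \eqref{eq:greedy} shows that $\tv^{\ell,j}$ serves every agent present in it. Let $U^\ell_0=\{x:\aug_{F(\tv^0)}(x)>r_\ell\}$. Let $U^\ell_j$ consist of the agents of $U^\ell_{j-1}$ that $\tv^{\ell,j}$ does not serve.

\emph{Few agents remain unserved.} Fix $\ell$, and write $\lambda_j=\Ex[w(U^\ell_j)]$ and $G=P^{\ell-b}(\tv^0)$. Let $\nu_j$ be the expected number of agents of $U^\ell_{j-1}$ present in $\tv^{\ell,j}$. Given $G$, the profile $\tv^{\ell,j}$ is independent of $U^\ell_{j-1}$. Hence $I(\tv^{\ell,j};G,U^\ell_{j-1})\le h_{\ell-b}$, and Lemma~\ref{lem:info}(a) with $\theta=-1$ gives
\[
\nu_j\ge\lambda_{j-1}/2-h_{\ell-b}.
\]
All agents counted by $\nu_j$ belong to $U^\ell_{j-1}\setminus U^\ell_j$. This set is a function of $G$, $U^\ell_{j-1}$ and $P^\ell(\tv^{\ell,j})$, so its mutual information with $\tv^{\ell,j}$ is at most $h_{\ell-b}+h_\ell$. Lemma~\ref{lem:info}(a) with $\theta=\ln\kappa\ge1$ gives
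\[
\nu_j\ln\kappa\le\kappa(\lambda_{j-1}-\lambda_j)+h_\ell+h_{\ell-b}.
\]
Combine the two inequalities and average over $j\in[\kappa]$. We have $\lambda_{j-1}\ge\lambda_\kappa$, and $\lambda_0\le h_\ell$ by \eqref{eq:occam}. We obtain $\frac12\lambda_\kappa\ln\kappa\le2h_\ell+(1+\ln\kappa)h_{\ell-b}$, and therefore
\begin{equation}\label{eq:unserved}
\Ex[w(U^\ell_\kappa)]\le\frac{4h_\ell}{\ln\kappa}+4h_{\ell-b}.
\end{equation}

\emph{The strategies.} If $x\in U^\ell_0\setminus U^\ell_\kappa$ for some $\ell\in[\ell^*]$, take the largest such $\ell$, and let $a(x)$ be an action satisfying \eqref{eq:serve} for this $\ell$ and some $j$. Otherwise let $a(x)$ attain $\aug_{F(\tv^0)}(x)$. For each outcome of the samples this defines a strategy profile $\sv$. Put
\[
F^+=\bigcup_{\ell,j}\big(F^\ell(\tv^{\ell,j})\setminus F^{\ell-b}(\tv^{\ell,j})\big),\qquad y(x)=c\big(a(x)\setminus(F(\tv^0)\cup F^+)\big).
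\]
For a fixed $\tv$, an element lies in $F^\ell(\tv)\setminus F^{\ell-b}(\tv)$ for at most $b$ values of $\ell$. So $\Ex[c(F^+)]\le\kappa b\,\opt$.

In the first case of the definition of $a(x)$, we have $y(x)\le r_\ell<\aug_{F(\tv^0)}(x)$. Thus in both cases
\begin{equation}\label{eq:load}
y(x)\le\aug_{F(\tv^0)}(x),\qquad c\big(a(x)\setminus F(\tv^0)\big)\le B\cdot\aug_{F(\tv^0)}(x).
\end{equation}
Moreover, $y(x)>r_\ell$ implies $x\in U^\ell_\kappa$. Indeed, $x\in U^\ell_0$ by \eqref{eq:load}. If $x\notin U^\ell_\kappa$, then $a(x)$ was chosen at a scale $\ell'\ge\ell$, and $y(x)\le r_{\ell'}\le r_\ell$. Since the interval $(r_\ell,r_{\ell-1}]$ has length $r_\ell$, it follows that
\[
y(x)\le r_{\ell^*}+\sum_{\ell=1}^{\ell^*}r_\ell\,\one[x\in U^\ell_\kappa]+(\aug_\emptyset(x)-2\opt)^+.
\]
Now $nr_{\ell^*}\le\opt$. By \eqref{eq:sums}, \eqref{eq:unserved} and Lemma~\ref{lem:tail},
\[
\Ex\Big[\sum_xw(x)y(x)\Big]\le\Big(\frac{16\Lambda}{\ln\Lambda}+19\Big)\opt.
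\]

\emph{The potential.} Let $A=\lceil B\Lambda\rceil$. Bound $H_{n_e}$ by $H_n$ on $F(\tv^0)$, by $H_A+n_e/A$ on $F^+\setminus F(\tv^0)$, and by $n_e$ elsewhere. Using \eqref{eq:load},
\[
\Psi(\sv)\le H_n\,c(F(\tv^0))+H_A\,c(F^+)+\frac BA\,\Aug(F(\tv^0))+\sum_xw(x)y(x).
\]
By Lemma~\ref{lem:one}, the expectation of the right side is at most
\[
\Big(H_n+\kappa bH_A+\frac{16\Lambda}{\ln\Lambda}+20\Big)\opt.
\]
Since $\kappa bH_A=O(\sqrt\Lambda\log^2\Lambda)$, the first claim follows from Lemma~\ref{lem:potential}. The expected social cost of $\sv$ obeys the same bound with $1$ in place of $H_n$, which proves the second.
\qed\end{proof}

\section{Directed Multicast Games}\label{sec:multicast}

In a \emph{directed multicast game}, $E$ is the edge set of a directed graph with a root, and $m=|E|$. Each agent $x$ has a source $v(x)$, and its actions are the directed paths from $v(x)$ to the root. Let $d$ be the directed distance. For a union $F$ of paths to the root, let $\rho_F(x)$ be the distance from $v(x)$ to the nearest vertex that is the root or lies on $F$. Then $\aug_F(x)\le\rho_F(x)\le\aug_\emptyset(x)$. Put $\Delta=2\opt$.

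\paragraph{High level idea.}
A path may take too many bits to describe, so we compress the sample in another way. If an agent is present in $\tv$, then $F(\tv)$ crosses the ball of radius $r$ around its source. If the agent is far from $F(\tv)$, then $F(\tv)$ avoids this ball. The two cases are separated by a linear test on the edges. Winnow learns such tests with few mistakes, and its list of mistakes takes the place of the list of actions.

\begin{lemma}\label{lem:winnow}
Let $\phi\in(0,1]$. Suppose that each agent $x$ has a radius $0\le r(x)\le\min\{\Delta,\aug_\emptyset(x)\}$ with $\Pr_{\tv\sim\pi}[\rho_{F(\tv)}(x)\ge r(x)]\ge\phi$. Then
\[
\sum_xw(x)r(x)\le\frac{14}{\phi}\ln\frac8\phi\cdot(2+\ln m)\,\opt.
\]
\end{lemma}
\begin{proof}
All vectors below are indexed by the edges of positive cost. Let $\bar c_e=\min\{c_e,\Delta\}$. For an agent $x$ define
\[
y^x_e=\min\big\{c_e,\ \big(r(x)-d(v(x),\mathrm{tail}(e))\big)^+\big\}\in[0,\bar c_e].
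\]
Fix a set $F=F(\tv)$. Call an agent with $r(x)>0$ \emph{positive} if $y^x(F)\ge r(x)$, and \emph{negative} if $y^x(F)=0$. If $\rho_F(x)\ge r(x)$, then $x$ is negative. If $x$ is present in $\tv$, then it is positive. To see this, note that $F$ contains a path from $v(x)$ to the root, of length at least $r(x)$. An edge $e$ that follows a prefix of length $p$ on this path has $y^x_e\ge\min\{c_e,(r(x)-p)^+\}$, and these lower bounds add up to $r(x)$.

\emph{A mistake bound.} Process a list of agents with positive radii, starting from the weights $z_e=\Delta/(m\bar c_e)\ge1/m$. On agent $x$, predict ``positive'' if $\langle y^x,z\rangle\ge r(x)/2$, and ``negative'' otherwise. There are two kinds of \emph{mistake}.
\begin{itemize}
\item If a positive agent is predicted negative, multiply each $z_e$ by $1+y^x_e/\bar c_e$.
\item If a negative agent is predicted positive, multiply each $z_e$ by $1-y^x_e/\bar c_e$.
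\end{itemize}
In all other cases the weights are unchanged. The weights on $F$ never decrease, so
\[
\Gamma=\sum_e\bar c_ez_e-\sum_{e\in F}\bar c_e\ln z_e
\]
is well defined. It is non-negative because $z\ge\ln z$, and initially it is at most $\Delta+c(F)\ln m$. Since $\ln(1+u)\ge u\ln2$ on $[0,1]$, a mistake of the first kind changes $\Gamma$ by at most $r(x)/2-r(x)\ln2\le-r(x)/6$. A mistake of the second kind changes it by $-\langle y^x,z\rangle\le-r(x)/2$. Therefore
\begin{equation}\label{eq:mistakes}
\sum_{\text{mistakes}}r(x)\le6\,(\Delta+c(F)\ln m).
\end{equation}
\emph{Flag} an entry of the list if it is predicted negative without a mistake, or predicted positive with a mistake. Every negative entry is flagged, and no positive entry is.

\emph{A double sample.} Draw independent profiles $\tv^0,\tv^1\sim\pi$ and independent fair bits $\beta_1,\dots,\beta_n$. Put $t_i=t_i^{\beta_i}$ and $t'_i=t_i^{1-\beta_i}$. Then $\tv$ and $\tv'$ are independent with law $\pi$. Form a list with an entry $(i,\sigma)$ for each agent $(i,t_i^\sigma)$ of positive radius, where $\sigma\in\{0,1\}$. Sort it by non-increasing radius, breaking ties by $(i,\sigma)$. Run the procedure on this list with $F=F(\tv)$.

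Condition on $(\tv^0,\tv^1)$ and fix $s>0$. The entries of radius above $s$ form a fixed prefix of the list, of length $N_s$ say. Let $X_s$ be the set of mistakes in this prefix, and $Z_s$ the set of flagged entries in it. The kind of a mistake is determined by the prediction. So $X_s$ determines the run on the prefix, and hence $Z_s$. An entry $(i,\beta_i)$ is positive, so $(i,\sigma)\in Z_s$ forces $\beta_i=1-\sigma$. Thus $X_s$ reveals $|Z_s|$ of the bits. By Lemma~\ref{lem:info}(c) with $\gamma=\ln(8/\phi)$,
\[
\ln2\cdot\Ex|Z_s|\le I(\beta;X_s)\le\Ent(X_s)\le\gamma\,\Ex|X_s|+\phi N_s/8.
\]
Integrate over $s$ and average over $(\tv^0,\tv^1)$. Write $Y=\sum_xw(x)r(x)$. The integral of $|Z_s|$ is the total radius of the flagged entries. These include every entry of $\tv'$ whose agent has $\rho_{F(\tv)}(x)\ge r(x)$, so the expected integral is at least $\phi Y$. The expected integral of $N_s$ is $2Y$. With \eqref{eq:mistakes} we get
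\[
\phi Y\ln2\le6\gamma(2+\ln m)\opt+\phi Y/4.
\]
The lemma follows, since $6/(\ln2-\frac14)<14$.
\qed\end{proof}

\begin{theorem}\label{thm:multicast}
Every directed multicast game with $n$ players, $m$ edges and independent sources has $\BPoS\le2H_n+87\ln m+175$.
\end{theorem}
\begin{proof}
Let $F$ and $F'$ be the optima of two independent samples from $\pi$, and let $\bar\rho_F=\min\{\rho_F,\Delta\}$. For $\phi\in(0,1]$ let $r_\phi(x)$ be the largest $s$ with $\Pr[\bar\rho_F(x)\ge s]\ge\phi$. Then
\[
\Ex\big[\min\{\bar\rho_F(x),\bar\rho_{F'}(x)\}\big]=\int_0^\infty\Pr[\bar\rho_F(x)\ge s]^2\,ds=\int_0^12\phi\,r_\phi(x)\,d\phi.
\]
The radii $r_\phi$ satisfy the hypothesis of Lemma~\ref{lem:winnow}. Lemma~\ref{lem:tail} accounts for the truncation at $\Delta$. Hence
\[
\frac{\Ex[\Aug(F\cup F')]}{\opt}\le2+28(2+\ln m)\int_0^1\ln\frac8\phi\,d\phi\le87\ln m+175.
\]
Average Lemma~\ref{lem:potential} over the set $F\cup F'$, whose expected cost is at most $2\opt$.
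\qed\end{proof}

\section{A Matching Lower Bound against Mediators}\label{sec:lower}

\paragraph{High level idea.}
In our game a player can share her main expense only if others open a \emph{slot} labelled with her type. A slot has a small cost, so nobody keeps it open unless its label is right with non-negligible probability. A slot labelled $k$ also gives a tiny benefit to every type below $k$. The lowest type needs no slot and is much more frequent than any other single type. It therefore imitates type $1$, which makes the label $1$ unreliable. Type $1$ then has nothing to lose by imitating type $2$, and so on.

There are two obstacles. First, players who share an element are ordinarily locked in, since whoever leaves first pays alone. We let slots close gradually, with independent random offsets, so that the individual gains from closing add up to nearly the collective gain. Second, a mediator might buy honesty by opening slots with very small probabilities. We choose the benefits so that these bribes accumulate along the chain of types, and exceed what the other players are willing to supply.

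\begin{theorem}\label{thm:mediator}
For every $n\ge2$ and $\epsilon\in(0,1)$ there is a Bayesian network design game with $n$ players, independent types and $\exp(O(n\log(n/\epsilon)))$ actions such that:
\begin{enumerate}
\item[(i)] for every type profile, the complete information game has a pure Nash equilibrium that costs at most $1+\epsilon$ times its optimum;
\item[(ii)] every communication equilibrium has expected cost at least $(1-\epsilon)n\cdot\opt$.
\end{enumerate}
\end{theorem}

\paragraph{The game.}
Let $\delta=1/\lceil6/\epsilon\rceil$ and $\eta=\delta/n^2$. Define the integers
\[
W=\frac{4n}{\eta},\qquad R=\frac{n^2W}{\delta},\qquad L=\frac{9}{\delta\eta},\qquad D=1+\frac{8n^2}{\delta}.
\]
Each player has type $0$ with probability $\delta$, and otherwise a uniform type in $[L]$. Players of non-zero type are \emph{active}.

A \emph{seed} $\xi$ consists of numbers $u_{ik}\in[R]$ for $i\in[n]$ and $k\in[L]$, and offsets $\omega_{ji}\in\{0,\dots,W-1\}$ for $i,j\in[n]$. Let $\Xi$ be the set of all seeds. There are three kinds of elements:
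\begin{itemize}
\item $\mathrm{trunk}(\xi,y)$, for $\xi\in\Xi$ and $y\in\{0,\dots,L\}^n$, of cost $1/|\Xi|$;
\item $\mathrm{fee}(j,i,z)$, for $j\ne i$ and $z\in[R]$, of cost $\eta/R$;
\item $\mathrm{side}(i,\tau,k)$, for $i\in[n]$ and $0\le\tau<k\le L$, of cost $4D^{\tau-k}$.
\end{itemize}
An active player $j$ chooses, for every $i\ne j$, a slot with a \emph{label} $k_{ji}\in[L]$ and a \emph{depth} $z_{ji}\in\{0,\dots,R\}$. The slot is \emph{open} if $z_{ji}\ge1$. For each seed $\xi$ her choice determines an \emph{address} $y^j(\xi)$, given by
\[
y^j_j=t_j,\qquad y^j_i=\begin{cases}k_{ji}&\text{if }u_{i,k_{ji}}+\omega_{ji}\le z_{ji},\\0&\text{otherwise}\end{cases}\quad(i\ne j).
\]
Her action consists of:
\begin{enumerate}
\item $\mathrm{trunk}(\xi,y^j(\xi))$ for every $\xi\in\Xi$;
\item $\mathrm{fee}(j,i,z)$ for every $i\ne j$ and $1\le z\le z_{ji}$;
\item $\mathrm{side}(i,\tau,k_{ji})$ for every $i$ whose slot is open and every $\tau<k_{ji}$;
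\item $\mathrm{side}(j,t_j,k)$ for every $k>t_j$.
\end{enumerate}
A player of type $0$ has no slots and no address. Her only action consists of the elements in item 4. An action determines the labels and depths of its open slots. The number of actions is at most $n(L+1)(LR+1)^{n-1}=\exp(O(n\log(n/\epsilon)))$.

We treat $\xi$ as uniformly random. At each seed the active players split into \emph{classes} of equal address. A player's payment for trunk elements is the expected reciprocal of the size of her class. The trunk part of the potential is $\Ex_\xi[\varphi(\av,\xi)]$, where $\varphi(\av,\xi)$ is the sum of $H_{|Q|}$ over the classes $Q$. For $p,q\ge1$ we have
\begin{equation}\label{eq:merge}
H_p+H_q-H_{p+q}=\sum_{s=1}^q\Big(\frac1s-\frac1{p+s}\Big)\ge\frac12,
\end{equation}
so merging two classes lowers $\varphi$ by at least $\frac12$.

\begin{lemma}\label{lem:complete}
For every type profile, the optimum is at most $1+3\delta$, and some pure Nash equilibrium costs at most $1+6\delta$ times the optimum.
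\end{lemma}
\begin{proof}
Let $p$ be the number of active players. Let each of them open a slot with label $t_i$ and depth $R$ for every other active player $i$, and open no other slot. The fees total at most $n^2\eta=\delta$. The side elements in use have the form $\mathrm{side}(i,t_i,k)$ or $\mathrm{side}(i,\tau,t_i)$. They cost at most $8n/(D-1)=\delta/n$ and contribute at most $\delta$ to $\Phi$. If $p=0$, this is the only profile and we are done.

Suppose $p\ge1$. All addresses equal $\tv$ unless $u_{i,t_i}>R-W$ for some active $i$. This has probability at most $nW/R=\delta/n$. So the profile has cost at most $1+3\delta$ and potential at most $H_p+3\delta$.

By \eqref{eq:merge}, a seed with $g$ classes has $\varphi\ge H_p+(g-1)/2$. The social cost of the trunk elements is $\Ex_\xi[g]$. Hence every profile satisfies $C\ge1$ and $\Phi\ge H_p+(C-1)/2$. A minimizer of $\Phi$ is therefore a Nash equilibrium of cost at most $1+6\delta$, while the optimum is at least $1$.
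\qed\end{proof}

\paragraph{Obedience.}
Let $J_{ik}=J_{ik}(\av)$ be the set of players whose slot for $i$ is open and has label $k$. It depends only on $\av_{-i}$.

\begin{lemma}\label{lem:obedience}
In every communication equilibrium, for all $i\in[n]$ and $k\in[L]$,
\[
\Pr[J_{ik}\ne\emptyset]\le\frac2\eta\,\Pr[J_{ik}\ne\emptyset,\ t_i=k].
\]
\end{lemma}
\begin{proof}
Fix $\tv$ and a feasible profile $\av$, and write $J=J_{ik}(\av)$. For $j\in J$ let $\av^j$ be the profile in which $j$ alone lowers $z_{ji}$ by one. We claim that
\begin{equation}\label{eq:shift}
\sum_{j\in J}\big(C_j(\av^j)-C_j(\av)\big)\le\frac1R\Big(\one[J\ne\emptyset,\ t_i=k]-\frac\eta2|J|\Big).
\end{equation}
The lemma follows from this claim. Indeed, each player $j\ne i$ may report truthfully and then lower $z_{ji}$ by one exactly when her recommended slot for $i$ is open with label $k$. By \eqref{eq:comm}, the left side of \eqref{eq:shift} has non-negative expectation.

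To prove the claim, assume $J\neq\emptyset$. Let $\av^J$ be the profile in which all members of $J$ lower their depths together.

\emph{The collective move.} Let $g(v)=\Ex[\varphi(\av,\xi)\mid u_{ik}=v]$, and define $g(R+1)$ by the same formula for the addresses. Only the addresses of members of $J$ depend on $u_{ik}$. For them, lowering the depth by one has the same effect as raising $u_{ik}$ by one. The sum over $v$ telescopes, and
\[
\Ex_\xi[\varphi(\av^J,\xi)-\varphi(\av,\xi)]=\frac{g(R+1)-g(1)}{R}.
\]
Fix the rest of the seed and change $u_{ik}$ from $1$ to $R+1$. Every player other than $i$ whose address has $k$ in coordinate $i$ now gets $0$ there, and nothing else changes. So classes stay intact or merge, with one exception: if $t_i=k$, then player $i$ may be split off from her class. Splitting off one player raises $\varphi$ by at most $1$, and merging lowers it. Hence
\begin{equation}\label{eq:collective}
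\Ex_\xi[\varphi(\av^J,\xi)-\varphi(\av,\xi)]\le\one[t_i=k]/R.
\end{equation}

\emph{The individual moves.} Lowering $z_{ji}$ changes the address of $j$ only at seeds with $u_{ik}+\omega_{ji}=z_{ji}$. Let $f=f(\xi)$ be the number of players $j\in J$ satisfying this equation. Consider
\[
\sum_{j\in J}\big(\varphi(\av^j,\xi)-\varphi(\av,\xi)\big)-\big(\varphi(\av^J,\xi)-\varphi(\av,\xi)\big).
\]
This difference is zero if $f\le1$. Changing one address changes $\varphi$ by at most $1$ in absolute value, so for $f\ge2$ the difference is at most $2f\le2f(f-1)$. Two given players both satisfy the equation with probability at most $1/(RW)$. So the expected difference is at most $2n|J|/(RW)=\eta|J|/(2R)$.

When $j$ moves alone, her payment for trunk elements changes by exactly the change in the trunk part of the potential. By \eqref{eq:collective}, these changes sum to at most $\one[t_i=k]/R+\eta|J|/(2R)$. Each mover also saves a fee of $\eta/R$, and she takes on no new side element. This proves \eqref{eq:shift}.
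\qed\end{proof}

\paragraph{Honesty.}
We now add the constraints on the reports.

\begin{lemma}\label{lem:unravel}
In every communication equilibrium, with probability one no slot is open.
\end{lemma}
\begin{proof}
Fix a player $i$. Put $q_0=0$, and for $k\in[L]$ and $\tau\in\{0,\dots,L\}$ define
\[
q_k=\Pr[J_{ik}\ne\emptyset\mid t_i=k],\qquad x_k(\tau)=\Ex\Big[\frac{|J_{ik}|}{|J_{ik}|+1}\ \Big|\ t_i=\tau\Big].
\]
Then $x_k(k)\ge q_k/2$. By independence, the law of $\av_{-i}$ when $i$ reports $\tau$ does not depend on her true type.

Suppose that $i$ has type $\tau<L$, and let $b_\tau=\one[\tau\ge1]+4\sum_{k>\tau}D^{\tau-k}$. She shares $\mathrm{side}(i,\tau,k)$ with exactly the members of $J_{ik}$. If $\tau\ge1$ and $J_{i\tau}=\emptyset$, then she is alone in her class at every seed and pays $1$ for trunk elements. So her expected payment in equilibrium is at least
\[
b_\tau-q_\tau-4\sum_{k>\tau}D^{\tau-k}x_k(\tau).
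\]
She could instead report $\tau+1$, ignore the recommendation and open no slot. Her expected payment would then be at most
\[
b_\tau-4\sum_{k>\tau}D^{\tau-k}x_k(\tau+1).
\]
Let $S_\tau=\sum_{k>\tau}D^{-k}x_k(\tau)$. Compare the two expressions by \eqref{eq:comm} and divide by $4D^\tau$:
\[
S_\tau+\tfrac14D^{-\tau}q_\tau\ \ge\ \sum_{k>\tau}D^{-k}x_k(\tau+1)\ \ge\ S_{\tau+1}+\tfrac12D^{-(\tau+1)}q_{\tau+1}.
\]
Let $V=\sum_{k=1}^LD^{-k}q_k$. Summing over $\tau=0,\dots,L-1$ and using $S_L=0$, we get $S_0\ge V/4$.

On the other hand, Lemma~\ref{lem:obedience} gives
\[
\delta\,x_k(0)\le\Pr[J_{ik}\ne\emptyset]\le\frac{2q_k}{\eta L}.
\]
Hence $S_0\le2V/(\delta\eta L)=2V/9$. The two bounds force $V=0$. So every $q_k$ is zero, and $\Pr[J_{ik}\ne\emptyset]=0$ for all $k$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:mediator}]
Part (i) is Lemma~\ref{lem:complete}, because $6\delta\le\epsilon$. By Lemma~\ref{lem:unravel}, in a communication equilibrium every active player pays at least $1$. The expected social cost is thus at least $(1-\delta)n$, while $\opt\le1+3\delta$. Part (ii) follows from $(1-\delta)/(1+3\delta)\ge1-4\delta$.
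\qed\end{proof}

Combining the upper and lower bounds gives the characterization.

\begin{theorem}\label{thm:main}
Let $M>n\ge2$. Over all Bayesian network design games with $n$ players, independent types and at most $M$ actions, the suprema of $\BPoS$ and of $\CPoS$ are both
\[
\Theta\!\left(\min\Big\{n,\ \log n+\frac{\log M}{\log\log M}\Big\}\right).
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:trivial} and Theorem~\ref{thm:upper}. It suffices to prove the two lower bounds $\Omega(\log n)$ and $\Omega(\min\{n,\log M/\log\log M\})$ on $\CPoS$.

For the first, take the example of~\cite{ADK}, which has one type per player and $n+1$ actions. Player $i$ chooses between a private element of cost $1/i$ and a common element of cost $2$. If the players above $i$ never use the common element, then $i$ would pay at least $2/i$ for it, so she never uses it either. By downward induction, every communication equilibrium costs $H_n$, whereas $\opt\le2$.

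For the second, apply Theorem~\ref{thm:mediator} with $\epsilon=\frac12$ and $n'$ players, and add $n-n'$ players whose only action is $\emptyset$. This game has $\exp(O(n'\log n'))$ actions. If $M$ exceeds a suitable constant, we can therefore take $2\le n'\le n$ with $n'=\Omega(\min\{n,\log M/\log\log M\})$. For smaller $M$ the bound $\CPoS\ge1$ suffices.
\qed\end{proof}

\appendix

\section{Mediators in Directed Source-Sink Games}\label{app:directed}

The game of Theorem~\ref{thm:mediator} has player-specific feasible sets that are not paths, and its analysis needs exact equilibria. Here we prove a smaller lower bound without these features. Call $\mu$ an \emph{$\alpha$-approximate} communication equilibrium if \eqref{eq:comm} holds with its right side multiplied by $\alpha$.

\begin{theorem}
For every $n\ge2$ and $\alpha\ge1$ there is a network design game on a directed acyclic graph of size $\exp(O(\sqrt{\alpha n}\log n))$, with i.i.d.\ source-sink pairs, in which every $\alpha$-approximate communication equilibrium has expected cost $\Omega(\sqrt{n/\alpha})\cdot\opt$.
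\end{theorem}
\begin{proof}
Let $k=\lceil\sqrt{\alpha n}\rceil$. We may assume $k\le n/2$, since otherwise $\sqrt{n/\alpha}=O(1)$. In particular $n\ge4$. Each player draws a uniform key from $[n^2]$. Independently, she is \emph{heavy} with probability $p=k/n$, and \emph{light} otherwise.

For every set $X$ of $k$ keys, the graph contains a directed path $P_X$, and these paths are vertex-disjoint. The path $P_X$ has one edge of cost $1$, followed by an edge $f_{X,v}$ of cost $1/n$ for each $v\in X$. All other edges have cost zero. The heavy source of key $v$ has an edge to the start of every $P_X$ with $v\in X$. The end of every $P_X$ has an edge to a common heavy sink. The light source of key $v$ has an edge to the tail of every $f_{X,v}$. The head of every $f_{X,v}$ has an edge to the light sink of key $v$. Thus a heavy player with key $v$ chooses a whole path $P_X$ with $v\in X$, and a light player chooses a single edge $f_{X,v}$.

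If there are $h$ heavy players, then $\lceil h/k\rceil$ paths of cost at most $3/2$ each serve them. The light players cost at most $1$ in total. Since $\Ex[h]=k$, we get $\opt\le4$.

Fix an $\alpha$-approximate equilibrium. Let $Z$ be the expected number of distinct paths $P_X$ used by heavy players, so that the expected social cost is at least $Z$. Let $\theta_{iv}$ be the expected reciprocal of the number of heavy players on the path of $i$, given that $i$ is heavy with key $v$. Then $Z=p\sum_i\Ex_v[\theta_{iv}]$.

A light player with key $v$ can report that she is heavy, receive a path $P_X$, and use only $f_{X,v}$. This costs her at most $\theta_{iv}/n$ in expectation. Hence the expected total payment of the light players is at most $\alpha Z/(pn)=\alpha Z/k$.

Conversely, a light player pays the full $1/n$ unless another player has her key, or her key lies in a set $X$ whose path is used by a heavy player. The expected number of light players is at least $n/2$. The expected number of players with a repeated key is at most $1$. Each used set $X$ contains the keys of at most $k$ of the remaining players. Therefore
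\[
\frac{n/2-1-kZ}{n}\le\frac{\alpha Z}{k}.
\]
Since $\alpha n/k\le k$, this gives $Z\ge(n/2-1)/(2k)\ge n/(8k)=\Omega(\sqrt{n/\alpha})$.
\qed\end{proof}

\end{document}
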